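\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,\,#2 \rangle}
\newcommand{\di}{\,\mathrm d}
\newcommand{\Was}{\mathcal W_2}
\newcommand{\Cone}{\mathcal C}
\newcommand{\Proj}{\mathsf P}
\newcommand{\eone}{\mathbf e_1}
\newcommand{\ind}{\mathbf 1}

\title{The Exact Price of Freezing the Interaction\\ in Mean-Field Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

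\begin{document}
\maketitle

\begin{abstract}
The Mean-Field Schr\"odinger Bridge is the cheapest way to steer an interacting population between two distributions in time $T$. Surrogate-based solvers replace the interaction by a function of state and time, and alternate between solving the resulting linear bridge and refitting the surrogate. We ask how much more than the optimum such a solver can pay when it has converged and its surrogate is exact. In every dimension $d\ge2$, we determine the worst-case cost ratio over all marginals and all drifts that contract at rate $\kappa\in\R$ in the state and are $L$-Lipschitz in the measure. The ratio depends neither on the dimension nor on the noise level. For $\kappa=0$ it is finite if and only if $LT<\log 3$. Past this threshold there can be attracting fixed points that spend energy although the uncontrolled population already reaches the target. For $L<\kappa$, the best constant valid on all horizons is $\kappa(2\kappa-L)^2/(4(\kappa-L)^3)$. We also determine the worst-case ratio when running costs are allowed. Obstacles alone lower the threshold from $\log3$ to $1$.
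\end{abstract}

\section{Introduction}

The Mean-Field Schr\"odinger Bridge (MFSB)~\cite{BCGL,HT} moves a population from a law $\rho_0$ to a law $\rho_T$ at least cost, when the drift $f(x,t,\rho_t)$ and the running cost $F(x,t,\rho_t)$ of each agent depend on the current distribution. Nonlocal interactions are expensive to evaluate on particles. Building on~\cite{Liu}, Inoue, Kalise, and Lauri\`ere~\cite{IKL} therefore replace them by surrogates $\tilde f(x,t)$ and $\tilde F(x,t)$. Their scheme trains a bridge for the current surrogates, refits the surrogates along that bridge, and repeats. Their stability theorem bounds the effect of the fitting error under a small-gain condition.

A second error remains when the fit is perfect. A function of state and time records the value of the interaction along the current flow, but not how the interaction would change if the population took another route. An exact fixed point of the scheme is thus optimal only for the interaction frozen along its own marginals. We call it a \emph{frozen bridge}. It is an equilibrium of a planning game, whereas the MFSB is a cooperative optimum.

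In this paper, we ask what a frozen bridge guarantees about the original problem. Is its cost within a fixed factor of the optimum, whatever the marginals? If no control is needed, does it use none? The contributions are:
\begin{enumerate}[label=\arabic*)]
\item The exact worst-case ratio between the cost of a frozen bridge and the MFSB cost, for interactions in the drift and $d\ge2$. It is finite if and only if an explicit gain $\Gamma$ is less than one. For $\kappa=0$ this condition reads $LT<\log3$.
\item A sharp criterion for \emph{spurious} bridges, which have positive cost although the uncontrolled population reaches $\rho_T$. They occur for some data if and only if $\Gamma>1$, and they can attract the exact iteration.
\item The exact worst-case ratio and the critical horizon in the presence of obstacles and distribution-dependent running costs, in every dimension.
\end{enumerate}

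Section~\ref{sec:problem} defines the two problems. Section~\ref{sec:theory} states the assumptions and results, Section~\ref{sec:examples} applies them to two kernels, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendix~\ref{app:proofs}.

\paragraph{Related Work.}
The difference between mean-field equilibria and McKean--Vlasov optima is classical~\cite{CDL}, and the ratio of their costs is a price of anarchy~\cite{KP}. Carmona, Graves, and Tan~\cite{CGT} compute it for linear--quadratic mean-field games. For nonlinear games, Cardaliaguet and Rainer~\cite{CR} estimate the difference of the two costs. Their upper bound requires a separable Hamiltonian, which excludes interaction in the drift, as well as convexity of the averaged couplings. They also point out that their constants depend on the regularity of the data, unlike the universal bounds known for routing games~\cite{RT,Rough}.

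With both marginals prescribed, the closest work is that of Bayraktar, Ding, and Horikawa~\cite{BDH}. Their equilibria are the kinetic counterparts of frozen bridges. They prove existence, study penalization, and give an example of non-uniqueness. Eldesoukey, Chen, and Halder~\cite{ECH} keep the measure-derivative terms of the MFSB in a generalized Sinkhorn algorithm, so our results do not concern their fixed points. We are not aware of an earlier bound on the cost ratio that is uniform over marginals and nonlinear interacting drifts, or of a sharp threshold for its finiteness.

Several ideas in the proofs come from elsewhere. Testing an equilibrium against the optimal flow, and seeking extremal examples with two routes, are standard in selfish routing~\cite{RT,Rough}. The feedback with a singular gain in Lemma~\ref{lem:pursuit} is a form of coupling by change of measure~\cite{ATW,Wang}. For reversible reference processes, the monotonicity in Lemma~\ref{lem:shape} is the curvature estimate behind the corrector bounds of~\cite{CCGT}.

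\paragraph{Notation.}
We write $\mathcal P_2$ for the laws on $\R^d$ with finite second moment and $\Was$ for the 2-Wasserstein distance. A \emph{flow} is a continuous map $[0,T]\to\mathcal P_2$. The Euclidean norm is $|\cdot|$, the first basis vector is $\eone$, and $|\xi|_2=(\E|\xi|^2)^{1/2}$ for a random vector $\xi$. The symbols $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ refer to $L^2(0,T)$, and $\norm{\cdot}$ also denotes the operator norm on that space.

\section{Problem Formulation and Frozen Bridges}\label{sec:problem}

This section writes the MFSB and the fixed points of the surrogate scheme in terms of one functional.

\subsection{Mean-Field Schr\"odinger Bridge}

Fix $\sigma,T>0$ and $\rho_0,\rho_T\in\mathcal P_2$. A \emph{transport} is an adapted process
\[
X_t=X_0+\int_0^t\beta_s\di s+\sigma W_t,\qquad X_0\sim\rho_0,\quad X_T\sim\rho_T,
\]
on some filtered probability space with a Brownian motion $W$, where $\beta$ is progressive and $\E\norm{\beta}^2<\infty$. Its \emph{control relative to} a field $\tilde f(x,t)$ is $\beta_t-\tilde f(X_t,t)$. Its cost in the environment of a flow $\mu$ is
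\begin{equation}\label{eq:cost}
J(X\mid\mu)\coloneqq\E\int_0^T\Big[\frac1{2\sigma^2}|\beta_t-f(X_t,t,\mu_t)|^2+F(X_t,t,\mu_t)\Big]\di t .
\end{equation}
If $\rho=(\rho_t)$ is the flow of marginals of $X$, the true control is $\alpha_t=\beta_t-f(X_t,t,\rho_t)$ and the true cost is $J(X)\coloneqq J(X\mid\rho)$. The value of the MFSB is $J^*\coloneqq\inf_XJ(X)$.

\subsection{Fixed Points of the Surrogate Scheme}

We idealize the scheme of~\cite{IKL} by carrying out both of its tasks exactly, at the mean-field level. Given a flow $\mu$, the surrogates become $\tilde f(x,t)=f(x,t,\mu_t)$ and $\tilde F(x,t)=F(x,t,\mu_t)$. The next flow is that of a minimizer of $J(\cdot\mid\mu)$. A transport $\bar X$ with flow $\bar\rho$ is accordingly a \emph{frozen bridge} if $J(\bar X)<\infty$ and
\begin{equation}\label{eq:frozen}
J(\bar X\mid\bar\rho)\le J(X\mid\bar\rho)\qquad\text{for every transport }X .
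\end{equation}
The HJB--FP system used in~\cite[Section~2.3]{IKL} is the optimality system of \eqref{eq:frozen}. For $f=\int k_f(x,y)\rho_t(\mathrm dy)$ and $F=\int k_F(x,y)\rho_t(\mathrm dy)$, the formal HJB equation of the MFSB contains the further term
\[
\int\big[\nabla u(y,t)\cdot k_f(y,x)+k_F(y,x)\big]\rho_t(\mathrm dy);
\]
compare~\cite{CR,ECH}. We use neither PDE below, only the following classical fact.

\begin{proposition}[Linear bridges]\label{prop:linear}
Let $\tilde f(x,t)$ be Borel and uniformly Lipschitz in $x$, with $\tilde f(0,\cdot)$ bounded, and let $\tilde F(x,t)$ be bounded and Borel. If a transport exists, then \eqref{eq:cost} with $(\tilde f,\tilde F)$ in place of $(f,F)$ has a minimizer, and all minimizers have the same path law.
\end{proposition}

Indeed, let $Q$ be the law of the diffusion with drift $\tilde f$ started from $\rho_0$. A transport with law $P$ and control $u$ satisfies $\mathrm{KL}(P\Vert Q)\le\E\norm{u}^2/(2\sigma^2)$. Every $P$ with the prescribed marginals and finite entropy is the law of a transport for which equality holds~\cite{Follmer,Leonard,Lehec}. After tilting $Q$ by $\exp(-\int_0^T\tilde F)$, the problem becomes an entropy projection onto a convex set that is closed in total variation. This projection exists and is unique~\cite[Theorem~2.1]{Csiszar}.

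\section{Worst-Case Analysis}\label{sec:theory}

This section compares $J(\bar X)$ with $J^*$. The upper bounds apply to every frozen bridge. They require neither uniqueness nor regularity of the marginals or the Schr\"odinger potentials.

\subsection{Setup}

Fix $\kappa\in\R$, $L>0$, and $M\ge0$. A \emph{$\kappa$-field} is a map $\tilde f$ as in Proposition~\ref{prop:linear} such that
\[
(\tilde f(x,t)-\tilde f(x',t))\cdot(x-x')\le-\kappa|x-x'|^2\qquad\text{for all }x,x',t .
\]

\begin{assumption}[Drift]\label{ass:f}
The drift $f$ is Borel, $(x,t)\mapsto f(x,t,\mu_t)$ is a $\kappa$-field for every flow $\mu$, and $|f(x,t,\mu)-f(x,t,\mu')|\le L\,\Was(\mu,\mu')$ for all $x,t$ and $\mu,\mu'\in\mathcal P_2$.
\end{assumption}

\begin{assumption}[Running cost]\label{ass:F}
We have $F=G^2/(2\sigma^2)$, where $G\ge0$ is Borel and $|G(x,t,\mu)-G(x,t,\mu')|\le M\,\Was(\mu,\mu')$.
\end{assumption}

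\begin{remark}[Scope of the assumptions]
Since $\kappa$ may be negative, Assumption~\ref{ass:f} covers every Lipschitz kernel $k_f$. The two-sided Lipschitz constant in $x$ enters none of the bounds. By Minkowski's inequality, Assumption~\ref{ass:F} holds for a kernel $k_F\ge0$ whenever $\sqrt{2\sigma^2k_F}$ is $M$-Lipschitz in $y$. Any nonnegative obstacle cost satisfies it with $M=0$.
\end{remark}

For given $d,\sigma,T$, the \emph{price of freezing} $\Pi$ is the least constant such that
\[
J(\bar X)\le\Pi\,J^*
\]
for all marginals, all drifts satisfying Assumption~\ref{ass:f}, $F=0$, and all frozen bridges $\bar X$. We set $\Pi=\infty$ if no finite constant works. The price $\Pi_F$ is defined in the same way, with $F$ ranging over the costs in Assumption~\ref{ass:F}.

For $F=0$, a frozen bridge is \emph{spurious} if $J(\bar X)>0$ while $J(X)=0$ for some transport $X$. It is \emph{attracting} if it minimizes $J(\cdot\mid\mu)$ whenever $\sup_t\Was(\mu_t,\bar\rho_t)$ is small enough. The idealized scheme then reaches it in one step from every nearby flow.

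\subsection{Results}

Define two Volterra operators and a unit vector of $L^2(0,T)$ by
\[
(Vh)(t)\coloneqq\int_0^te^{-\kappa(t-s)}h(s)\di s,\qquad
(Sh)(t)\coloneqq\int_0^te^{(L-\kappa)(t-s)}h(s)\di s,\qquad
\omega(t)\coloneqq\frac{e^{\kappa t}}{\norm{e^{\kappa\,\cdot}}} .
\]
Let $\Cone\subset L^2(0,T)$ be the closed convex cone of functions $c$ such that $e^{-\kappa t}c(t)$ is nonnegative and nondecreasing. Direct integration gives
\begin{equation}\label{eq:phi}
LS\omega=\varphi\,\omega\in\Cone,\qquad\varphi(t)\coloneqq L\int_0^te^{(L-2\kappa)s}\di s .
\end{equation}
We define the gain $\Gamma$ and, when $\Gamma<1$, the constant $\Lambda$ by
\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq L\norm{S\omega}
=\Bigg(\frac{\int_0^Te^{2\kappa t}\varphi(t)^2\di t}{\int_0^Te^{2\kappa t}\di t}\Bigg)^{1/2},
\qquad
\Lambda\coloneqq\sup_{c\in\Cone,\ \norm c=1}\frac{\norm{c+LS^*c}}{1-L\ip c{S\omega}} .
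\end{equation}

\begin{theorem}[Price of freezing the drift]\label{thm:drift}
Let $d\ge2$ and $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma<1$, then $\Pi=\Lambda^2$.
\item If $\Gamma\ge1$, then $\Pi=\infty$.
\item Data satisfying Assumption~\ref{ass:f} and admitting a spurious bridge exist if and only if $\Gamma>1$. In that case the data can be chosen so that the spurious bridge is attracting.
\end{enumerate}
The bound $\Pi\le\Lambda^2$ in (i), and the absence of spurious bridges for $\Gamma\le1$, also hold for $d=1$.
\end{theorem}

\begin{corollary}[Explicit regimes]\label{cor:explicit}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa=0$, then
\[
\Gamma^2=1+\frac{(e^{LT}-1)(e^{LT}-3)}{2LT}.
\]
Hence $\Pi<\infty$ if and only if $LT<\log3$, and then $(1-\Gamma)^{-2}\le\Pi\le e^{2LT}(1-\Gamma)^{-2}$. Spurious bridges are possible if and only if $LT>\log3$.
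\item The price is finite on every horizon if and only if $L\le\kappa$. If $L<\kappa$, then
\[
\sup_{T>0}\Pi=\frac{\kappa\,(2\kappa-L)^2}{4\,(\kappa-L)^3}.
\]
\end{enumerate}
\end{corollary}

For running costs, let $j$ solve
\[
\ddot j=\nu j,\qquad j(0)=0,\quad\dot j(0)=1,\qquad\nu\coloneqq\kappa^2-2\kappa L-M^2 .
\]
Let $T_*$ be the first positive zero of $\dot j-(L-\kappa)j$, with $T_*=\infty$ if there is none.

\begin{theorem}[Price of freezing the drift and the cost]\label{thm:cost}
Let $d\ge1$ and $\sigma>0$. Then $\Pi_F<\infty$ if and only if $T<T_*$, and in that case
\begin{equation}\label{eq:PiF}
\Pi_F=\sup_{\substack{c_1,c_2\ge0\\ \norm{c_1}^2+\norm{c_2}^2=1}}
\frac{\norm{c_1+p}^2+\norm{c_2}^2}{(1-\norm p)^2},
\qquad p\coloneqq S^*(Lc_1+Mc_2).
\end{equation}
For $\kappa=0$, the critical horizon is $T_*=1/L$ if $M=0$ and $T_*=M^{-1}\arctan(M/L)$ if $M>0$.
\end{theorem}

The proof of Theorem~\ref{thm:drift} has three parts. Lemma~\ref{lem:distance} bounds the distance between two flows by the efforts spent on them. Lemmas~\ref{lem:pursuit} and~\ref{lem:shape} show that effort can always be postponed without changing the endpoint, so that the effort profile of a frozen bridge lies in $\Cone$. These facts give the upper bound. Lemma~\ref{lem:wall} then builds a time-dependent potential for which all the inequalities become equalities in the limit. Obstacles make postponement impossible, which explains the smaller threshold in Theorem~\ref{thm:cost}.

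\begin{remark}[Origin of the constant $\log3$]
Let $\kappa=0$. A population that uses unit effort at all times can move a distance $(e^{Lt}-1)/L$ away from the uncontrolled flow. Once the interaction is frozen there, following the uncontrolled flow appears to require effort $e^{Lt}-1$. The free route thus looks more expensive than the current one when $\int_0^T(e^{Lt}-1)^2\di t>T$, that is, when $e^{LT}>3$. Spending effort earlier would separate the flows faster, but Lemma~\ref{lem:shape} rules this out.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Linear Attraction and Rotation}

\paragraph{Setup.}
This elementary computation, in the spirit of~\cite{CGT}, shows that the gap needs no external field. Identify $\R^2$ with $\mathbb C$ and let $f(x,t,\mu)=w\int(y-x)\mu(\mathrm dy)$ with $w\in\mathbb C\setminus\{0\}$. Then $\kappa=\operatorname{Re}w$ and $L=|w|$. Let $X^0$ be the uncontrolled process, let $w^*$ be the conjugate of $w$, and let $\rho_T$ be the terminal law of $\bar X_t\coloneqq X^0_t+\int_0^te^{w^*s}\di s$.

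\paragraph{Results.}
In the dynamics frozen along $\bar X$, the endpoint means fix $\E\int_0^Te^{wt}u_t\di t$ for every admissible control $u$. By Cauchy--Schwarz, $\bar X$ is a frozen bridge. In the true dynamics the mean has velocity $\E\alpha_t$, so a constant control is optimal. Therefore
\[
\frac{J(\bar X)}{J^*}=\frac{T\int_0^T|e^{wt}|^2\di t}{\big|\int_0^Te^{wt}\di t\big|^2}
=\begin{cases}\frac{wT}2\coth\frac{wT}2,&w\in\R,\\[3pt]
\big(\frac{LT}2\big)^2\big/\sin^2\frac{LT}2,&w=\mathrm iL.\end{cases}
\]
Here the loss is of second order in $LT$, and the rotating bridge first becomes spurious at $LT=2\pi$. By Corollary~\ref{cor:explicit}(i), the worst case is of first order, since $\Gamma\sim LT/\sqrt3$ as $LT\to0$, and it is already infinite at $LT=\log 3$.

\subsection{Gaussian Attraction with Obstacles}

\paragraph{Setup.}
The first benchmark of~\cite{IKL} combines fixed obstacles with the kernel
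\[
k_f(x,y)=w\,(y-x)\exp\big(-|y-x|^2/(2\sigma_{\mathrm{int}}^2)\big),\qquad w>0 .
\]
The eigenvalues of $\nabla_yk_f$ lie in $[-2e^{-3/2}w,w]$, so we may take $L=w$, $\kappa=-2e^{-3/2}w$, and $M=0$.

\paragraph{Results.}
The critical horizon solves $\tanh(\sqrt\nu\,T_*)=\sqrt\nu/(L-\kappa)$, which gives $wT_*\approx0.87$. For $T<T_*$, every frozen bridge is within the factor \eqref{eq:PiF} of the optimum, whatever the obstacles, marginals, kernel width, and noise level. The benchmark uses $wT=2$, where these constants alone give no guarantee. This does not imply that the particular bridges computed in~\cite{IKL} are far from optimal.

\section{Conclusion}\label{sec:conclusion}

An exact surrogate, an optimal linear bridge, and exact endpoint marginals together certify approximate optimality for the MFSB below an explicit critical horizon. We have determined this horizon and the best approximation factor. Beyond it, they certify no factor at all.

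Our extremal examples use time-dependent external fields whose spatial Lipschitz constants diverge as the worst case is approached. The upper bounds apply to autonomous convolution drifts, but we do not know the optimal constants in that smaller class. The exact value of $\Pi$ for $d=1$ is also open, because the construction in Lemma~\ref{lem:wall} uses a second coordinate. Finally, our results concern exact fixed points and do not say which one a neural training run selects.

\appendix
\section{Proofs}\label{app:proofs}

We use three elementary facts. First, $V$ and $S$ preserve positivity, and
\begin{equation}\label{eq:resolvent}
S=V(I+LS)=(I+LS)V .
\end{equation}
Second, $\Cone$ is the closed convex cone generated by the functions $e^{\kappa\,\cdot}\ind_{(t,T]}$. Hence
\begin{equation}\label{eq:dual}
\ip ch\ge0\ \text{ for all }c\in\Cone
\quad\Longleftrightarrow\quad
\int_t^Te^{\kappa s}h(s)\di s\ge0\ \text{ for all }t\in[0,T).
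\end{equation}
Third, the metric projection $\Proj$ onto $\Cone$ satisfies
\begin{equation}\label{eq:proj}
\ip c{\Proj g-g}\ge0\ \text{ for all }c\in\Cone,\qquad\ip{\Proj g}g=\norm{\Proj g}^2 .
\end{equation}
In particular, $\norm{\Proj g}\ge\ip cg$ for every unit vector $c\in\Cone$. If $\Proj g\neq0$, equality holds for $c=\Proj g/\norm{\Proj g}$.

\subsection{Comparison Estimates}

\begin{lemma}[Distance between flows]\label{lem:distance}
Let Assumption~\ref{ass:f} hold. Let $\bar X,X$ be transports with flows $\bar\rho,\rho$ and true controls $\bar\alpha,\alpha$. Put $a(t)=|\bar\alpha_t|_2$ and $b(t)=|\alpha_t|_2$. Then $\Was(\rho_t,\bar\rho_t)\le S(a+b)(t)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
The pair formed by the initial state and the Brownian path has the same law for both transports. By the gluing lemma, we can realize the transports on one space with these pairs equal. Then $D=X-\bar X$ satisfies $D_0=0$ and
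\[
\dot D_t=f(X_t,t,\rho_t)-f(\bar X_t,t,\bar\rho_t)+\alpha_t-\bar\alpha_t .
\]
The function $\delta(t)=|D_t|_2$ is absolutely continuous and dominates $\Was(\rho_t,\bar\rho_t)$. Thus
\[
\delta\dot\delta=\E[D\cdot\dot D]\le(L-\kappa)\delta^2+(a+b)\delta .
\]
Since $\dot\delta=0$ a.e.\ on $\{\delta=0\}$, we obtain $\dot\delta\le(L-\kappa)\delta+a+b$ a.e. Gr\"onwall's inequality gives the claim.
\end{proof}

\begin{lemma}[Pursuit]\label{lem:pursuit}
Let $X$ be a transport whose control $u$ relative to a $\kappa$-field $\tilde f$ satisfies $|u_t|_2\le g(t)$ on $[t_0,T]$, with $g\in L^2$. Let $h\in L^2$ be nonnegative, and suppose that
\[
R(t)\coloneqq\int_t^Te^{\kappa(s-t)}(h(s)-g(s))\di s>0\qquad\text{for }t\in[t_0,T).
\]
Let $\xi$ be measurable at time $t_0$, with $|X_{t_0}-\xi|_2\le R(t_0)$. Then there is an adapted process $X'$ on $[t_0,T]$, driven by the same Brownian motion, such that $X'_{t_0}=\xi$ and $X'_T=X_T$ a.s., and whose control relative to $\tilde f$ satisfies $|u'_t|_2\le h(t)$.
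\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pursuit}]
The function $h/R$ is locally integrable on $[t_0,T)$. Hence the pathwise equation
\[
\dot D_t=\tilde f(X_t,t)-\tilde f(X_t-D_t,t)+u_t-\frac{h(t)}{R(t)}D_t,\qquad D_{t_0}=X_{t_0}-\xi,
\]
has a unique solution there, which is adapted and square integrable. The process $X'=X-D$ has control $u'=(h/R)D$. As in Lemma~\ref{lem:distance}, $\delta=|D|_2$ satisfies $\dot\delta\le-\kappa\delta+g-h\delta/R$. Since $\dot R=-\kappa R+g-h$,
\[
\frac{\mathrm d}{\mathrm dt}(\delta-R)\le-\Big(\kappa+\frac hR\Big)(\delta-R).
\]
It follows that $\delta\le R$, and so $|u'_t|_2\le h(t)$. Consequently $\E\int_{t_0}^T|\dot D_t|^2\di t<\infty$, and $D$ extends continuously to $T$. As $R(T)=0$, we have $D_T=0$ a.s.
\end{proof}

\begin{lemma}[Effort profile of a frozen bridge]\label{lem:shape}
Let Assumption~\ref{ass:f} hold and let $F=0$. Let $\bar X$ be a frozen bridge and put $a(t)=|\bar\alpha_t|_2$.
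\begin{enumerate}[label=(\roman*)]
\item If the control $u$ of some transport relative to $f(x,t,\bar\rho_t)$ satisfies $|u_t|_2\le g(t)$ with $g\in L^2$, then $\norm a\le\norm{\Proj g}$.
\item We have $a\in\Cone$ and $Sa\le\norm a\,S\omega$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
By \eqref{eq:dual} and \eqref{eq:proj}, Lemma~\ref{lem:pursuit} applies with $t_0=0$, $\xi=X_0$, and $h=\Proj g+\varepsilon$, for any $\varepsilon>0$. The resulting process is a transport, so \eqref{eq:frozen} gives $\norm a\le\norm{\Proj g+\varepsilon}$. Letting $\varepsilon\to0$ proves (i).

Applying (i) to $\bar X$ itself gives $\norm a\le\norm{\Proj a}$. Since $\norm a^2=\norm{\Proj a}^2+\norm{a-\Proj a}^2$, we obtain $a\in\Cone$. Thus $a/\omega$ is nondecreasing. Its average over $[0,t]$ with respect to the probability measure $\omega^2\mathrm ds$ is at most its average over $[0,T]$, so
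\[
\int_0^ta\,\omega\di s\le\ip a\omega\int_0^t\omega^2\di s\le\norm a\int_0^t\omega^2\di s .
\]
This says that $Va\le\norm a\,V\omega$. Applying $I+LS$ and using \eqref{eq:resolvent} proves (ii).
\end{proof}

\subsection{Two-Route Constructions}

Both constructions use a sequence of $\kappa$-fields $\tilde f_n$, with $n$ large, and the times $\tau_n=T-3/n$. Constants $C$ do not depend on $n$. For $v\in L^2(0,T;\R^d)$, let $x^n[v]$ solve $\dot x=\tilde f_n(x,t)+v$ with $x(0)=0$. The one-sided bound gives
\begin{equation}\label{eq:nonexp}
\sup_t|x^n[v](t)-x^n[v'](t)|\le C\norm{v-v'} .
\end{equation}
We use a noise level $\sigma_n$ and the initial law $\rho_0^n=\mathcal N(0,\sigma_n^2I)$. By Gr\"onwall's inequality, a process $X$ with any control $v$ relative to $\tilde f_n$ stays within $C_n(|X_0|+\sigma_n\sup_t|W_t|)$ of $x^n[v]$, where $C_n$ does not depend on $v$. Once $\tilde f_n$ is given, we fix $\sigma_n>0$ so small that, for every control,
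\begin{equation}\label{eq:noise}
\Big|\sup_t|X_t-x^n[v](t)|\Big|_2\le e^{-n}.
\end{equation}

Given nonnegative $a,g\in L^2$ with $\norm a=1$, set
\[
v^n_+\coloneqq a\ind_{[0,\tau_n]}\eone,\qquad v^n_-\coloneqq-g\ind_{[0,\tau_n]}\eone .
\]
Let $X^n$ start from $\rho_0^n$ and have control $v^n_-$. We define $\rho_T^n$ to be the law of $X^n_T$. The aim is to make the optimal linear bridge $\bar X^n$ from $\rho^n_0$ to $\rho^n_T$ take the other route, in the sense that
\begin{equation}\label{eq:routes}
\sup_{t\le\tau_n}\Big(|\bar X^n_t-(Va)(t)\eone|_2+|X^n_t+(Vg)(t)\eone|_2\Big)\longrightarrow0 .
\end{equation}
We realize all the $\bar X^n$ on one product space. For random variables $I_n\ge0$ we use the implication
\begin{equation}\label{eq:scheffe}
\liminf I_n\ge1\ \text{a.s.}\quad\text{and}\quad\limsup\E I_n\le1
\qquad\Longrightarrow\qquad I_n\to1\ \text{in }L^1,
\end{equation}
which follows from $|I_n-1|=I_n-1+2(1-I_n)_+$ and dominated convergence.

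\begin{lemma}[A wall and a fold]\label{lem:wall}
Let $d\ge2$, let $a=\omega$, and let $g\ge0$ satisfy $\norm{\Proj g}>1$. There are $\kappa$-fields $\tilde f_n$ such that, along a subsequence, the minimizers $\bar X^n$ for $(\tilde f_n,0)$ satisfy \eqref{eq:routes} and their controls $\bar v^n$ satisfy $\E\norm{\bar v^n}^2\to1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
\emph{Step 1: the field.}
We take $\tilde f_n(x,t)=-\kappa x-e^{-\kappa t}\nabla U_n(e^{\kappa t}x,t)$, where $U_n(\cdot,t)$ is convex with Lipschitz gradient. This is a $\kappa$-field, and $y^n[v]\coloneqq e^{\kappa t}x^n[v]$ solves
\[
\dot y=-\nabla U_n(y,t)+e^{\kappa t}v,\qquad y(0)=0 .
\]
Put
\[
y_+(t)=\int_0^te^{\kappa s}\omega(s)\di s,\qquad y_-(t)=-\int_0^te^{\kappa s}g(s)\di s,\qquad
H_t=\{s\eone:s\ge y_-(t)\}.
\]
The half-line $H_t$ grows with $t$. Let $z_n$ and $\ell_n$ be the midpoint and the half-length of $[y_-(\tau_n),y_+(\tau_n)]$. Let $\ell=\lim\ell_n$ and $o_n=(z_n,-1,0,\dots,0)$. Define
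\[
U_n(y,t)=\begin{cases}
\frac n2\operatorname{dist}(y,H_t)^2,&0\le t\le\tau_n,\\[2pt]
n\sqrt{1+|y-o_n|^2},&\tau_n<t\le T-2/n,\\[2pt]
\frac{n^2}2y_1^2,&T-2/n<t\le T .
\end{cases}
\]
The first stage confines the particle to $H_t$. The second bends the axis, and the third flattens the bent axis so that it folds in two.

To check this, note that the uncontrolled flow of the second stage multiplies $y-o_n$ by $\chi(|y-o_n|)$, where
\[
\chi(R)=\exp\Big(-\int_0^1\frac{\mathrm ds}{\sqrt{1+R_s^2}}\Big),\qquad
\dot R_s=-\frac{R_s}{\sqrt{1+R_s^2}},\quad R_0=R .
\]
Each $R_s$ is continuous and strictly increasing in $R$, and hence so is $\chi$. The third stage changes only the first coordinate, and has multiplied it by $e^{-n}$ at time $T-1/n$. An uncontrolled path that is at $s\eone$ at time $\tau_n$ therefore has, from time $T-2/n$ on, the second coordinate
\[
\psi(|s-z_n|),\qquad\psi(r)\coloneqq\chi\big(\sqrt{1+r^2}\big)-1,
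\]
and its coordinates beyond the second vanish. The function $\psi$ is continuous and strictly increasing on $[0,\infty)$.

\emph{Step 2: a competitor.}
On $[0,\tau_n]$ we have $y^n[v^n_\pm]=y_\pm\eone$, because both paths lie in $H_t$. At time $\tau_n$ they are equidistant from $z_n\eone$. By Step~1, they are within $Ce^{-n}$ of each other at time $T-1/n$.

Run the control $v^n_+$ until that time, with the initial state and the noise of $X^n$. By \eqref{eq:noise}, the root-mean-square distance to $X^n$ is then at most $Ce^{-n}$. The control of $X^n$ vanishes on $[T-1/n,T]$, so Lemma~\ref{lem:pursuit} closes this gap with a constant $h=O(ne^{-n})$. The result is a transport, and hence
\begin{equation}\label{eq:limsup}
\limsup\E\norm{\bar v^n}^2\le1 .
\end{equation}

\emph{Step 3: the deterministic problem.}
Let $v^n$ be deterministic controls, indexed by any subsequence. Suppose that they are bounded in $L^2$ and that $y^n\coloneqq y^n[v^n]$ satisfies $y^n_2(T)\to\psi(\ell)$. We claim that
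\begin{equation}\label{eq:claim}
\liminf\norm{v^n}\ge1,\qquad\text{and}\qquad\norm{v^n}\to1\ \Longrightarrow\ \norm{v^n-\omega\eone}\to0 .
\end{equation}
Since $H_t$ grows, $\delta(t)=\operatorname{dist}(y^n(t),H_t)$ satisfies $\dot\delta\le-n\delta+e^{\kappa t}|v^n|$ on $[0,\tau_n]$. Thus $\delta\le Cn^{-1/2}$ there. Let $s_n=y_1^n(\tau_n)$. Gradient flows of convex functions are nonexpansive. Replacing $y^n(\tau_n)$ by $s_n\eone$ and removing the control after $\tau_n$ therefore moves the endpoint by at most $Cn^{-1/2}$. It follows that $\psi(|s_n-z_n|)\to\psi(\ell)$, and so $|s_n-z_n|\to\ell$. Every subsequence thus has a further subsequence of one of the following two kinds.

Suppose first that $s_n\to y_-(T)$. During the first stage, the first component of $-\nabla U_n$ is nonnegative. For each $t<T$ and large $n$ this gives
\[
\int_t^Te^{\kappa s}|v^n(s)|\di s\ge y_1^n(t)-s_n\ge y_-(t)-y_-(T)-o(1)=\int_t^Te^{\kappa s}g(s)\di s-o(1).
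\]
By \eqref{eq:dual} and \eqref{eq:proj}, every weak limit point $h$ of $|v^n|$ satisfies $\ip{\Proj g}h\ge\ip{\Proj g}g=\norm{\Proj g}^2$. Hence $\liminf\norm{v^n}\ge\norm{\Proj g}>1$.

Suppose next that $s_n\to y_+(T)$, which is positive. Between the last zero of $y_1^n$ in $[0,\tau_n]$ and time $\tau_n$, the first component of $\nabla U_n$ vanishes, because $y_-\le0$. Hence $s_n\le\int_0^Te^{\kappa s}(v_1^n)_+\di s$. Since $e^{\kappa s}=y_+(T)\,\omega(s)$, we obtain $\liminf\ip\omega{(v_1^n)_+}\ge1$, and so $\liminf\norm{v^n}\ge1$. If $\norm{v^n}\to1$, then
\[
\norm{(v_1^n)_+-\omega}^2\le\norm{v^n}^2-2\ip\omega{(v^n_1)_+}+1\to0,
\qquad
\norm{v^n-(v^n_1)_+\eone}^2=\norm{v^n}^2-\norm{(v^n_1)_+}^2\to0 .
\]
The first kind cannot occur when $\norm{v^n}\to1$, so \eqref{eq:claim} follows.

\emph{Step 4: the bridge.}
The variables $\bar X^n_T$ and $X^n_T$ have the same law, and $x^n[v^n_-](T)$ is deterministic. Using \eqref{eq:noise} twice gives
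\[
\big|x^n[\bar v^n](T)-x^n[v^n_-](T)\big|_2\le2e^{-n}.
\]
These errors are summable, and the second coordinate of $y^n[v^n_-](T)$ is $\psi(\ell_n)$. Hence the second coordinate of $y^n[\bar v^n](T)$ tends to $\psi(\ell)$ a.s. Applying \eqref{eq:claim} pathwise to bounded subsequences gives $\liminf\norm{\bar v^n}\ge1$ a.s.

By \eqref{eq:limsup} and \eqref{eq:scheffe}, $\norm{\bar v^n}^2\to1$ in $L^1$, and a.s.\ along a subsequence. Along it, \eqref{eq:claim} and uniform integrability give $\E\norm{\bar v^n-v^n_+}^2\to0$. Now \eqref{eq:routes} follows from \eqref{eq:nonexp} and \eqref{eq:noise}.
\end{proof}

\begin{lemma}[Two corridors]\label{lem:corridor}
Let $d\ge1$. Let $a,g,\gamma\ge0$ be continuous on $[0,T]$, with $a>0$ on $[0,T)$, $\norm a=1$, and $\norm g^2+\norm\gamma^2>1$. Put $x_+=(Va)\eone$, $x_-=-(Vg)\eone$, and
\begin{align*}
\tilde f_n(x,t)&=-\kappa x-n^2x\,\ind_{\{t>\tau_n\}},\\
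\tilde G_n(x,t)&=\ind_{\{t\le\tau_n\}}\min\big\{n|x-x_+(t)|,\ \gamma(t)+n|x-x_-(t)|,\ n\big\}.
\end{align*}
Let $\bar X^n$, with control $\bar v^n$, be a minimizer for $(\tilde f_n,\tilde G_n^2/(2\sigma_n^2))$, and set $I_n=\norm{\bar v^n}^2+\int_0^T\tilde G_n(\bar X^n_t,t)^2\di t$. Then, along a subsequence, $\E I_n\to1$ and \eqref{eq:routes} holds. Moreover,
\begin{equation}\label{eq:gamma}
\E\int_0^T|\tilde G_n(X^n_t,t)-\gamma(t)|^2\di t\to0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:corridor}]
The paths $x^n[v^n_\pm]$ equal $x_\pm$ up to time $\tau_n$, and they are within $Ce^{-n}$ of each other at time $T-1/n$. The function $\tilde G_n$ is $n$-Lipschitz in $x$, and it vanishes on $x_+$ and after $\tau_n$. The competitor from Step~2 above therefore gives $\limsup\E I_n\le1$.

By \eqref{eq:noise}, $\sup_{t\le\tau_n}|\bar X^n_t-V\bar v^n(t)|\to0$ a.s. Fix such an outcome and a subsequence on which $I_n$ is bounded. After a further extraction, $\bar v^n$ converges weakly to some $v$, and $\bar X^n_t\to Vv(t)$ for every $t<T$. Fatou's lemma forces $Vv(t)\in\{x_+(t),x_-(t)\}$ for a.e.\ $t$. All three paths are continuous, and $x_+(t)\neq x_-(t)$ for $t>0$. Hence either $Vv=x_-$ or $Vv=x_+$ on all of $[0,T]$.

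In the first case, $v=-g\eone$ and $\liminf\tilde G_n(\bar X^n_t,t)\ge\gamma(t)$ for $0<t<T$. Then $\liminf I_n\ge\norm g^2+\norm\gamma^2>1$. In the second case, $v=a\eone$ and $\liminf I_n\ge1$. If moreover $I_n\to1$, then $\norm{\bar v^n}\to\norm v$ and the convergence is strong. As in Step~4 above, \eqref{eq:scheffe} now gives $\E I_n\to1$ and $\E\norm{\bar v^n-v^n_+}^2\to0$ along a subsequence, and \eqref{eq:routes} follows.

Finally, $\tilde G_n(x_-(t),t)$ lies in $[0,\gamma(t)]$ and tends to $\gamma(t)$ for $0<t<T$. Together with \eqref{eq:noise} and the $n$-Lipschitz bound, this proves \eqref{eq:gamma}.
\end{proof}

\paragraph{Adding the interaction.}
Write $m(\mu)=\int y_1\,\mu(\mathrm dy)$, and let $\bar\rho^n,\rho^n$ be the flows of $\bar X^n,X^n$. Let $\Theta(t,z)$ be Borel and $L$-Lipschitz in $z$, with $\Theta(t,0)=0$. The drift
\begin{equation}\label{eq:fn}
f_n(x,t,\mu)\coloneqq\tilde f_n(x,t)-\ind_{\{t\le\tau_n\}}\,\Theta\big(t,m(\bar\rho^n_t)-m(\mu)\big)\,\eone
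\end{equation}
satisfies Assumption~\ref{ass:f}, and freezing it along $\bar\rho^n$ returns exactly $\tilde f_n$. The true control of $X^n$ is
\begin{equation}\label{eq:alphan}
\alpha^n_t=\ind_{\{t\le\tau_n\}}\big(\Theta(t,r_n(t))-g(t)\big)\eone,
\qquad r_n(t)\coloneqq m(\bar\rho^n_t)-m(\rho^n_t).
\end{equation}
By \eqref{eq:routes}, $\sup_{t\le\tau_n}|r_n(t)-V(a+g)(t)|\to0$.

The small noise level is no restriction. Dilating space by a factor $\lambda>0$, and multiplying $f$ and $G$ by $\lambda$ in the new coordinates, replaces $\sigma$ by $\lambda\sigma$. It leaves $\kappa,L,M$ and all costs unchanged. Each example can thus be transferred to any prescribed $\sigma$.

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
\emph{Upper bound.}
Let $d\ge1$, let $\bar X$ be a frozen bridge, and let $X$ be any transport. Define $a,b$ as in Lemma~\ref{lem:distance}, so that $2\sigma^2J(\bar X)=\norm a^2$ and $2\sigma^2J(X)=\norm b^2$. We may assume $\norm a>0$. The control of $X$ relative to the frozen drift is $u_t=\alpha_t+f(X_t,t,\rho_t)-f(X_t,t,\bar\rho_t)$. By Lemma~\ref{lem:distance},
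\begin{equation}\label{eq:g}
|u_t|_2\le g(t),\qquad g\coloneqq b+LS(a+b).
\end{equation}
Lemma~\ref{lem:shape} shows that $\Proj g\ne0$ and, with $c=\Proj g/\norm{\Proj g}$, that
\[
\norm a\le\ip cg=\ip{c+LS^*c}b+L\ip c{Sa}\le\norm{c+LS^*c}\,\norm b+L\ip c{S\omega}\norm a .
\]
If $\Gamma<1$, this gives $\norm a\le\Lambda\norm b$. Taking the infimum over $X$ yields $\Pi\le\Lambda^2$.

\emph{Absence of spurious bridges.}
Let $\Gamma\le1$ and $J(X)=0$, so that $b=0$. Then \eqref{eq:g} and Lemma~\ref{lem:shape}(ii) give $\norm g\le\Gamma\norm a\le\norm a$. Hence $X$ also minimizes $J(\cdot\mid\bar\rho)$. By Proposition~\ref{prop:linear}, $\rho=\bar\rho$, and therefore $J(\bar X)\le J(X\mid\rho)=0$.

\emph{Lower bound.}
Let $d\ge2$. Take a unit vector $c\in\Cone$, put $N=\norm{c+LS^*c}\ge1$, and take any $\theta>0$ such that
\begin{equation}\label{eq:theta}
\theta N+L\ip c{S\omega}>1 .
\end{equation}
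Set $b=\theta(c+LS^*c)/N$ and $g=b+LS(\omega+b)$. Both are nonnegative, and $\ip cg$ equals the left side of \eqref{eq:theta}. Thus $\norm{\Proj g}>1$ and Lemma~\ref{lem:wall} applies.

Use the drift \eqref{eq:fn} with $\Theta(t,z)=Lz$. Then $\bar X^n$ is a frozen bridge and $2\sigma_n^2J(\bar X^n)\to1$. By \eqref{eq:resolvent}, $V(\omega+g)=S(\omega+b)$. So \eqref{eq:alphan} gives $\alpha^n\to-b\eone$ in $L^2$, and $2\sigma_n^2J(X^n)\to\theta^2$. Hence $\Pi\ge\theta^{-2}$.

If $\Gamma<1$, optimizing over $\theta$ and $c$ gives $\Pi\ge\Lambda^2$, which completes (i). If $\Gamma\ge1$, choose $c=LS\omega/\Gamma$, which lies in $\Cone$ by \eqref{eq:phi}. Then every $\theta>0$ satisfies \eqref{eq:theta}, which proves (ii).

\emph{An attracting spurious bridge.}
Let $d\ge2$ and $\Gamma>1$. For $\eta>0$, define $r$ and $g$ by
\[
\dot r=-\kappa r+\omega+g,\qquad r(0)=0,\qquad g=L(r-2\eta)_+ .
\]
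Then $r=V(\omega+g)$. As $\eta\to0$, $g$ converges uniformly to $LS\omega$, an element of $\Cone$ of norm $\Gamma$. Fix $\eta$ so small that $\norm{\Proj g}>1$. Apply Lemma~\ref{lem:wall}, and use \eqref{eq:fn} with
\[
\Theta(t,z)=\min\{g(t),\,L(z-\eta)_+\}.
\]
For large $n$ in the subsequence, $r_n\ge r-\eta$ on $[0,\tau_n]$, so $\Theta(t,r_n(t))=g(t)$ there. By \eqref{eq:alphan}, $J(X^n)=0$, whereas the frozen bridge $\bar X^n$ has positive cost.

If $\sup_t\Was(\mu_t,\bar\rho^n_t)\le\eta$, then $|m(\bar\rho_t^n)-m(\mu_t)|\le\eta$ and hence $f_n(x,t,\mu_t)=\tilde f_n(x,t)$. So $\bar X^n$ minimizes $J(\cdot\mid\mu)$ and is attracting. This completes (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(i) For $\kappa=0$ we have $\varphi(t)=e^{Lt}-1$, and integration in \eqref{eq:Gamma} gives the formula for $\Gamma^2$. If $\Gamma<1$, the choice $c=LS\omega/\Gamma$ gives $\Lambda\ge(1-\Gamma)^{-1}$. Young's convolution inequality gives $1+L\norm S\le e^{LT}$, and hence $\Lambda\le e^{LT}(1-\Gamma)^{-1}$.

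(ii) If $L\le\kappa$, then $\varphi<L/(2\kappa-L)\le1$, so $\Gamma<1$ for every $T$. If $L>\kappa\ge0$, then $\varphi$ increases to a limit in $(1,\infty]$, while the mass of $\omega^2\mathrm dt$ on any fixed interval tends to zero as $T\to\infty$. If $\kappa<0$, the numerator of $\Gamma^2$ in \eqref{eq:Gamma} diverges and the denominator stays bounded. In both cases $\Gamma>1$ for large $T$.

Now let $L<\kappa$. For a unit vector $c\in\Cone$, put $p=S^*c$. Then $c=(\kappa-L)p-\dot p$ and $p(T)=0$, so $\ip cp\ge(\kappa-L)\norm p^2$. Also, $c(s)\le e^{-\kappa(t-s)}c(t)$ for $s\le t$. This gives $Sc\le c/(2\kappa-L)$, and so $\ip cp\le1/(2\kappa-L)$. Consequently,
\[
\norm{c+Lp}^2\le1+\Big(2L+\frac{L^2}{\kappa-L}\Big)\frac1{2\kappa-L}=\frac\kappa{\kappa-L},
\qquad
1-L\ip c{S\omega}\ge1-\Gamma\ge\frac{2(\kappa-L)}{2\kappa-L}.
\]
Thus $\Lambda^2$ is at most the stated constant. For $c=\omega$ we have $c+Lp=e^{L(T-t)}\omega$ and $L\ip c{S\omega}=\int_0^T\varphi\,\omega^2\di t$. As $T\to\infty$, the squared norm of the former tends to $\kappa/(\kappa-L)$ and the latter tends to $L/(2\kappa-L)$. The constant is therefore attained in the limit.
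\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Put $\Gamma_F=\sqrt{L^2+M^2}\,\norm S$. For a pair $(c_1,c_2)$ as in \eqref{eq:PiF}, write $N=(\norm{c_1+p}^2+\norm{c_2}^2)^{1/2}$, so that $N\ge1$. Since $S^*$ preserves positivity, the supremum of $\norm p$ over these pairs is $\Gamma_F$. For any $a,b,q\in L^2$ and $r=S(a+b)$,
\begin{equation}\label{eq:pairing}
\ip{c_1}{b+Lr}+\ip{c_2}{q+Mr}=\ip{c_1+p}b+\ip{c_2}q+\ip pa .
\end{equation}

\emph{Upper bound.}
Let $\bar X$ be a frozen bridge with $A\coloneqq(2\sigma^2J(\bar X))^{1/2}>0$, and let $X$ be a transport of finite cost. Define $a,b$ as in Lemma~\ref{lem:distance} and put $q(t)=|G(X_t,t,\rho_t)|_2$. Then $\norm a\le A$ and $\norm b^2+\norm q^2=2\sigma^2J(X)$. By \eqref{eq:frozen} and Lemma~\ref{lem:distance},
\[
A^2\le\norm{b+Lr}^2+\norm{q+Mr}^2 .
\]
Let $(c_1,c_2)$ be the unit vector in the direction of $(b+Lr,q+Mr)$. Then \eqref{eq:pairing} gives
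\[
A\le N\,(2\sigma^2J(X))^{1/2}+\norm p\,A .
\]
If $\Gamma_F<1$, it follows that $\Pi_F$ is at most the right side of \eqref{eq:PiF}, which is finite.

\emph{Lower bound.}
Take a pair $(c_1,c_2)$ as in \eqref{eq:PiF} that is continuous and strictly positive. Such pairs are dense among the admissible ones. Take $\theta>0$ with $\theta N+\norm p>1$, and set
\[
a=\frac p{\norm p},\qquad(b,q)=\frac\theta N(c_1+p,\,c_2),\qquad r=S(a+b),\qquad g=b+Lr,\qquad\gamma=q+Mr .
\]
By \eqref{eq:pairing}, $(\norm g^2+\norm\gamma^2)^{1/2}\ge\theta N+\norm p>1$, so Lemma~\ref{lem:corridor} applies. By \eqref{eq:resolvent}, $V(a+g)=r$. Use the drift \eqref{eq:fn} with $\Theta(t,z)=Lz$. Put $G_n=0$ for $t>\tau_n$, and for $t\le\tau_n$ define $G_n\ge0$ by
\begin{align*}
G_n(x,t,\mu)^2&\coloneqq\int\big[\tilde G_n(x,t)+M(y_1-m(\bar\rho^n_t))\big]^2\mu(\mathrm dy)\\
&=\big[\tilde G_n(x,t)+M(m(\mu)-m(\bar\rho^n_t))\big]^2+M^2\operatorname{Var}_\mu(y_1).
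\end{align*}
This kernel cost satisfies Assumption~\ref{ass:F}. Frozen along $\bar\rho^n$, it differs from $\tilde G_n^2$ by a function of time alone, so $\bar X^n$ is a frozen bridge. By \eqref{eq:routes}, the variances along both flows tend to zero uniformly on $[0,\tau_n]$. Using \eqref{eq:gamma} and \eqref{eq:alphan}, we obtain
\[
2\sigma_n^2J(\bar X^n)\to1,\qquad
2\sigma_n^2J(X^n)\to\norm{g-Lr}^2+\norm{\gamma-Mr}^2=\theta^2 .
\]
Hence $\Pi_F\ge\theta^{-2}$. Optimizing over $\theta$ and the pair proves \eqref{eq:PiF} if $\Gamma_F<1$, and gives $\Pi_F=\infty$ if $\Gamma_F\ge1$.

\emph{The critical horizon.}
The operator $S$ is compact and injective, and its range is $\{r\in H^1(0,T):r(0)=0\}$. Therefore $\Gamma_F<1$ if and only if
\[
\mathcal Q(r)\coloneqq\norm{\dot r-(L-\kappa)r}^2-(L^2+M^2)\norm r^2=\int_0^T(\dot r^2+\nu r^2)\di t-(L-\kappa)r(T)^2
\]
is positive for every nonzero $r$ in this range. Let $T\le T_*$. The function $e^{-(L-\kappa)t}j(t)$ is strictly increasing up to $T_*$, so $j>0$ on $(0,T]$. The ratio $\zeta=\dot j/j$ solves $\dot\zeta=\nu-\zeta^2$, and $\zeta r^2\to0$ as $t\to0$. Integration by parts gives
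\[
\mathcal Q(r)=\int_0^T(\dot r-\zeta r)^2\di t+\big(\zeta(T)-(L-\kappa)\big)r(T)^2 .
\]
If $T<T_*$, the last coefficient is positive. Then $\mathcal Q\ge0$, and $\mathcal Q(r)=0$ forces $r$ to be a multiple of $j$ vanishing at $T$, that is, $r=0$. So $\Gamma_F<1$. If $T=T_*$, then $\mathcal Q(j)=0$ and $\Gamma_F\ge1$. Since $\norm S$ is nondecreasing in $T$, the same holds for $T>T_*$.

For $\kappa=0$, we have $j(t)=t$ if $M=0$ and $j(t)=M^{-1}\sin Mt$ if $M>0$. This gives the stated values of $T_*$.
\end{proof}

\end{document}
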